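\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nt}{\mathfrak{t}}
\newcommand{\ns}{\mathfrak{s}}
\newcommand{\Aabs}{\tilde A^{\mathrm{abs}}}

\begin{document}
\title{A Complexity Dichotomy for Stable Matrix-Vector Multiplication with Oscillatory Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complexity Dichotomy for Oscillatory Kernels}
\institute{}
\maketitle

\begin{abstract}
We determine which kernels $a\exp(i\kappa\Phi)$ admit stable matrix-vector products of linear complexity, at fixed entrywise accuracy, on $N\approx\kappa^d$ points filling a $d$-dimensional volume. The phase is $C^3$ and the amplitude is $C^1$ and nonvanishing, up to singularities of the usual type on the diagonal. If the mixed Hessian of $\Phi$ is singular everywhere, a directional method needs $\cO(N+\kappa^d)$ operations, even for arbitrary points. Otherwise every linear algorithm with bounded cancellation or bounded coefficients needs $\Omega(N\log N)$ operations. Travel time kernels of smooth inhomogeneous media without cut points belong to the first class. The Helmholtz kernel on any non-planar surface obeys the lower bound. On lattices, analytic kernels of the first class which are smooth along the diagonal can be applied to any polynomial accuracy with $\cO(N\log\log N)$ operations.
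\keywords{Oscillatory kernel \and Directional method \and Lower bound.}
\end{abstract}

\section{Introduction}
Let $P_T=\{x_j\}$ and $P_S=\{y_k\}$ be two sets of at most $N$ points in $[0,1)^d$. We ask for which real phases $\Phi$ the matrix
\begin{equation}\label{eq:matrix}
 A[j,k]=f(x_j,y_k),\qquad f(x,y)=a(x,y)\exp(i\kappa\Phi(x,y)),
\end{equation}
can be applied to a vector with $\cO(N)$ operations, to a prescribed accuracy in each entry. Here $\kappa\ge1$, and entries with $x_j=y_k$ are set to zero. The main case is $N\approx\kappa^d$, a volume sampled with a fixed number of points per wavelength. The Helmholtz kernel has $\Phi=|x-y|$. In an inhomogeneous medium, $\Phi$ is the travel time between $x$ and $y$.

Two families of methods apply to large classes of such kernels. Directional methods split off a plane wave and approximate the smooth remainder \cite{brandt,engquist,messner,bebendorf,boerm,boermmelenk,chollet}. Butterfly methods \cite{michielssen,candes} handle general smooth phases and have been used for travel time kernels in volumes \cite{liu}. The bounds for both families contain at least one factor $\log N$. For the Helmholtz kernel itself, the fast multipole method with diagonal translations \cite{rokhlin} avoids this factor on uniformly filled volumes, see, e.g., \cite{cecka}. It relies on an addition theorem, which is not available for a general phase.

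Of and Watschinger \cite{of} locate the logarithm in the directional method for the Helmholtz kernel in a volume. The transfer operations have linear cost, because passing to a coarser level multiplies the number of directions by four and divides the number of boxes by eight. The coupling matrices, however, may cost $\cO(N)$ on each level. Their total bound is $\cO(N\log N)$, and it becomes $\cO(N)$ only if $\kappa^3=\cO(N/\log N)$.

We show that one determinant decides whether the logarithm can be removed. Let $H=(\partial_{x_i}\partial_{y_j}\Phi)_{i,j}$ be the mixed Hessian. Under the regularity assumptions of Def.~\ref{def:kernel}, and for an amplitude bounded away from zero, there are two cases (Thm.~\ref{thm:main}).
\begin{itemize}
\item If $\det H$ vanishes identically, then $\cO(N+\kappa^d)$ operations suffice for arbitrary points. Neither translation invariance nor constant rank of $H$ is needed. For analytic kernels the constant is polylogarithmic in the accuracy.
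\item Otherwise $\Omega(\kappa^d\log\kappa)$ operations are necessary on points that resolve the wavelength. This holds for linear algorithms with bounded cancellation, which include ours, and for those with bounded coefficients.
\end{itemize}
An eikonal equation forces $\det H=0$, so travel time kernels without cut points have linear complexity. To our knowledge this is the first such bound for inhomogeneous media. For analytic kernels that are smooth along the diagonal, most of the gain survives at high accuracy: on a lattice, an error $N^{-\gamma}$ costs $\cO(N\log\log N)$ operations for every fixed $\gamma$ (Thm.~\ref{thm:lattice}).

The method uses the singularity of $H$ twice. First, the directions needed by a box are critical values of a map. A quantitative Sard argument in the spirit of \cite{yomdin} shows that there are few of them, which extends the count of transfer operations in \cite{of}. Second, boxes lined up along a null vector of $H$ can share their coupling matrices. We call such a group a needle. Low rank of elongated clusters is known for the Helmholtz kernel \cite{martinsson}. Both costs then decrease geometrically towards the coarse levels. As in variable order methods \cite{sauter}, we spend part of this decay on making the errors summable.

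The method is derived in Sect.~\ref{sec:method}. Upper and lower bounds are proved in Sect.~\ref{sec:analysis}, and Sect.~\ref{sec:examples} contains examples. The results are asymptotic. We have not optimized the constants and make no claim about practical run times.

\section{Derivation of a Directional Method of Linear Complexity}\label{sec:method}
We first fix the kernels and the model of computation. Then we partition the matrix, approximate its blocks and assemble the algorithm.

\subsection{Kernels and Circuits}
We write $Q=[0,1]^d$ and $r=|x-y|$. Multi-indices of derivatives refer to all $2d$ variables.

\begin{definition}\label{def:kernel}
The kernel \eqref{eq:matrix} is \emph{regular of order} $m\ge0$ if $\Phi\in C^{m+3}$ and $a\in C^{m+1}$ off the diagonal of $Q\times Q$, and if there are $\Gamma\ge1$ and $\sigma\ge0$ such that for $x\ne y$
\begin{align}
 |\partial^\alpha\Phi|&\le\Gamma^{|\alpha|}\alpha!\,r^{1-|\alpha|}, &&1\le|\alpha|\le m+3,\tag{K1}\label{K1}\\
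 |\partial^\alpha a|&\le\Gamma^{|\alpha|+1}\alpha!\,r^{-\sigma-|\alpha|}, &&0\le|\alpha|\le m+1,\tag{K2}\label{K2}\\
 |H\,(x-y)|&+|H^\top(x-y)|\le\Gamma r.\tag{K3}\label{K3}
\end{align}
It is \emph{analytic} if this holds for all $m$ with the same constants. It is \emph{degenerate} if $\det H(x,y)=0$ for all $x\neq y$.
\end{definition}

Kernels with $\Phi\in C^3(Q\times Q)$ and $a\in C^1(Q\times Q)$ are regular of order $0$ with $\sigma=0$. Condition \eqref{K1} also allows the singularity of a distance function. Condition \eqref{K3} says that $H$, which may grow like $1/r$, stays bounded in the direction of $x-y$.

\begin{definition}
A \emph{circuit} starts from the entries of a vector $v$ and executes a sequence of gates. Each gate forms a linear combination of two earlier values with complex coefficients independent of $v$. Designated values form the output $\tilde Av$, and the \emph{size} is the number of gates. Let $\Aabs$ be the matrix computed when all coefficients are replaced by their moduli, and let $K\ge1$. The circuit is \emph{$K$-stable} if $\Aabs\le K|A|$. It is \emph{$K$-bounded} if all coefficients have modulus at most $K$.
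\end{definition}

Moduli of matrices and inequalities between matrices are meant entrywise. Stability in this sense limits the cancellation inside the algorithm and is unaffected by scaling rows or columns. Direct summation and the radix-2 fast Fourier transform (FFT) are $1$-stable.

\subsection{Boxes and Polynomials}\label{sec:boxes}
For the rest of this section the kernel is degenerate and regular of order $m$. The letter $C$ denotes constants depending only on $d$, $\Gamma$ and $\sigma$.

After multiplying $\Phi$ by a factor in $(1/2,1]$ we may take $\kappa$ to be a power of two. We pass to $\kappa\Phi(x/\kappa,y/\kappa)$ and $\kappa^{-\sigma}a(x/\kappa,y/\kappa)$, keep the old names, and multiply the output by $\kappa^\sigma$. Now the points lie in $[0,\kappa)^d$ and $f=a\exp(i\Phi)$. Conditions \eqref{K1} and \eqref{K2} are unchanged, and \eqref{K3} holds with $\Gamma/\kappa$ in place of $\Gamma$.

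The accuracy is controlled by $m$ and a parameter $R\ge2$. Let $b:=12d^3\Gamma R$. We count levels $\ell\ge0$ from fine to coarse and set
\begin{equation}\label{eq:scales}
\begin{gathered}
 w_\ell:=2^\ell,\qquad W_\ell:=2^{\ell+\lfloor\ell/3\rfloor},\qquad b_\ell:=b\,2^{\ell/(12d)},\\
 \delta_\ell:=(w_\ell b_\ell)^{-1},\qquad \lambda_\ell:=(w_\ell b_\ell)^2.
\end{gathered}
\end{equation}
Half-open dyadic cubes of side $w_\ell$ are called \emph{boxes} of level $\ell$, and those of side $W_\ell$ are called \emph{clusters}. The number $\delta_\ell$ will be the spacing of the directions, and $\lambda_\ell$ the distance at which clusters interact. From $W_\ell\le w_\ell^{4/3}$ we get
\begin{equation}\label{eq:relations}
 \frac{W_\ell}{\lambda_\ell}\le b^{-2},\qquad
 \frac{W_\ell^3}{\lambda_\ell^2}\le b^{-4},\qquad
 \frac{W_\ell^2}{\lambda_\ell^2}\le\delta_\ell,\qquad
 \frac{w_\ell}{\lambda_\ell}\le\delta_\ell .
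\end{equation}
The midpoint of a cube $t$ is $m_t$. A box $t$ of level $\ell$ carries the coordinates $z_t(x):=2(x-m_t)/w_\ell\in[-1,1]^d$.

For a power series $p=\sum_\alpha p_\alpha z^\alpha$ and $\varrho\ge1$ let $\|p\|_\varrho:=\sum_\alpha|p_\alpha|\varrho^{|\alpha|}$. These norms are submultiplicative, and $|p(z)|\le\|p\|_1$ for $|z|_\infty\le1$. The truncation $\pi_m$ to total degree $m$ does not increase them, and
\begin{equation}\label{eq:trunc}
 \|p-\pi_mp\|_1\le R^{-m-1}\|p\|_R .
\end{equation}
If a real affine map $\Lambda$ sends $[-1,1]^d$ into itself, each component satisfies $\|\Lambda_i\|_1\le1$ and thus $\|\Lambda_i\|_\varrho\le\varrho$. Therefore
\begin{equation}\label{eq:subst}
 \|p\circ\Lambda\|_\varrho\le\|p\|_\varrho .
\end{equation}
We identify polynomials with their vectors of monomial coefficients.

\subsection{Blocks and Needles}
Two clusters $T,S$ of level $\ell$ are \emph{separated} if $\dist(T,S)\ge\lambda_\ell$. A separated pair in $[0,\kappa)^d$ is a \emph{block} of level $\ell$ if the clusters of level $\ell+1$ containing it are not separated. Separation passes from each level to all finer ones. Hence every pair of points lies either in exactly one block or in a pair of unit cubes at distance less than $b^2$. The latter pairs form the \emph{nearfield}.

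Only levels with $\lambda_\ell\le\sqrt d\,\kappa$ contain blocks, and we use no others. On these levels $W_\ell\le\kappa$. In a block we have $\lambda_\ell\le r\le C\lambda_\ell$. The number of blocks of level $\ell$ is therefore at most
\begin{equation}\label{eq:blocks}
 C(\kappa/W_\ell)^d(\lambda_\ell/W_\ell)^d .
\end{equation}

Fix a block $(T,S)$ and drop the index $\ell$ from $w$, $W$ and $\lambda$. Since the matrix $H_0:=H(m_T,m_S)$ is singular, there are orthonormal bases $(e_i)$ and $(e_i')$ of $\mathbb R^d$ with
\begin{equation}\label{eq:null}
 H_0^\top e_1=0,\qquad H_0e_1'=0 .
\end{equation}
We group the boxes $t\subset T$ of level $\ell$ by the integer vector $(\lfloor\langle e_i,m_t\rangle/w\rfloor)_{i=2}^d$. The union $\nt$ of a group is a \emph{needle}. There are at most $C(W/w)^{d-1}$ needles in $T$. Let $x_\nt$ be the midpoint of one box of $\nt$. We define needle coordinates $\xi$ by
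\begin{equation}\label{eq:coord}
 x=x_\nt+2\sqrt d\,\Big(W\xi_1e_1+w\sum_{i=2}^d\xi_ie_i\Big).
\end{equation}
Then $|\xi|_\infty\le1$ on $\nt$. The basis $(e_i')$ gives needles $\ns\subset S$, points $y_\ns$ and coordinates $\eta$ in the same way. All these objects depend on the block.

\subsection{Kernel Approximation on Needles}
Let $\Phi_k$ and $a_k$ be the Taylor polynomials of degree $k$ at $(m_T,m_S)$. The quadratic polynomial $\Phi_2$ satisfies
\begin{equation*}
 \Phi_2(x,y)=\Phi_2(x,y_\ns)+\Phi_2(x_\nt,y)-\Phi_2(x_\nt,y_\ns)+(x-x_\nt)^\top H_0(y-y_\ns).
\end{equation*}
Hence $a_m e^{i\Phi_{m+2}}=e^{i\Phi_2(x,y_\ns)}\,F\,e^{i\Phi_2(x_\nt,y)}$, where
\begin{equation*}
 F:=a_m\,e^{-i\Phi_2(x_\nt,y_\ns)}\exp\big(i(x-x_\nt)^\top H_0(y-y_\ns)+i(\Phi_{m+2}-\Phi_2)\big).
\end{equation*}
We regard $F$ as a power series in $(\xi,\eta)$. The \emph{coupling matrix} $F_{\nt,\ns}$ consists of the coefficients of $\xi^\alpha\eta^\beta$ in $\pi_mF$.

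\begin{lemma}\label{lem:needle}
We have $\|F\|_R\le C\lambda^{-\sigma}$, and on $\nt\times\ns$
\begin{equation*}
 \big|f(x,y)-e^{i\Phi_2(x,y_\ns)}\,(\pi_mF)(\xi,\eta)\,e^{i\Phi_2(x_\nt,y)}\big|\le CR^{-m-1}\lambda^{-\sigma}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $q:=6d^3\Gamma RW/\lambda=bW/(2\lambda)$. By \eqref{eq:relations}, $q\le1/2$ and $\lambda q^3\le1$. Each component of $x-m_T$ and $y-m_S$ is an affine function of $(\xi,\eta)$ with $\|\cdot\|_R\le3d^2WR$. There are at most $(2d)^k$ multi-indices of order $k$. With $a_{-1}:=0$, conditions \eqref{K1} and \eqref{K2} thus give
\begin{equation}\label{eq:taylor1}
 \|\Phi_k-\Phi_{k-1}\|_R\le\lambda q^k,\qquad \|a_k-a_{k-1}\|_R\le\Gamma\lambda^{-\sigma}q^k
\end{equation}
for $1\le k\le m+2$ and $0\le k\le m$, respectively. On the convex set $T\times S$ these components are at most $W/2$ in modulus and $r\ge\lambda$. Taylor's theorem yields
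\begin{equation}\label{eq:taylor2}
 |\Phi-\Phi_{m+2}|\le\lambda(q/R)^{m+3},\qquad |a-a_m|\le\Gamma\lambda^{-\sigma}(q/R)^{m+1}.
\end{equation}
Therefore $|f-a_me^{i\Phi_{m+2}}|\le CR^{-m-1}\lambda^{-\sigma}$.

By \eqref{eq:taylor1}, $\|\Phi_{m+2}-\Phi_2\|_R\le2$ and $\|a_m\|_R\le2\Gamma\lambda^{-\sigma}$. By \eqref{eq:null}, the long axes in \eqref{eq:coord} drop out of the bilinear term. Since $\|H_0\|_2\le C/\lambda$, we get
\begin{equation*}
 \|(x-x_\nt)^\top H_0(y-y_\ns)\|_R\le CR^2w^2/\lambda=CR^2/b_\ell^2\le C .
\end{equation*}
Submultiplicativity gives the bound on $\|F\|_R$, and \eqref{eq:trunc} completes the proof. \qed
\end{proof}

\subsection{Directions and Transfer Operations}
Let $\dir_\ell$ map a vector to a nearest point of $\delta_\ell\mathbb Z^d$, with a fixed rule for ties. On a box $t$, a direction $c$ and a polynomial $p$ of degree at most $m$ represent the function $e^{i\langle c,x\rangle}p(z_t(x))$. We change representations in two ways.

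The first leads from a needle $\nt$ of level $\ell$ to a box $t\subset\nt$, for a given opposite needle $\ns$. We choose
\begin{equation}\label{eq:active}
 c(t,\ns):=\dir_\ell\big(\nabla_x\Phi_2(m_t,y_\ns)\big).
\end{equation}
On $t$ we can write $\Phi_2(x,y_\ns)=\langle c(t,\ns),x\rangle+\vartheta+\psi(z_t)$, with $\vartheta\in\mathbb R$ and a real quadratic polynomial $\psi$ without constant term. Moreover $\xi=\Lambda(z_t)$ for an affine map $\Lambda$ of $[-1,1]^d$ into itself. We convert $e^{i\Phi_2(x,y_\ns)}p(\xi)$ by the linear map
\begin{equation}\label{eq:step}
 p\mapsto e^{i\vartheta}\,\pi_m\big(e^{i\psi}\,(p\circ\Lambda)\big).
\end{equation}
Its matrix is the \emph{needle matrix} $G_{t,\ns}$. We have
\begin{equation}\label{eq:psi}
 \|\psi\|_R\le C(R\,w_\ell\delta_\ell+R^2w_\ell^2/\lambda_\ell)\le CR/b_\ell .
\end{equation}

The second leads from a box $t$ of level $\ell+1$ with direction $c$ to a child $t'$ with direction $c':=\dir_\ell(c)$. Here we write $\langle c-c',x\rangle=\vartheta+\psi(z_{t'})$ with linear $\psi$, and $z_t=\Lambda(z_{t'})$. Then \eqref{eq:step} defines the \emph{transfer matrix} $E_{t',c}$, and again $\|\psi\|_R\le CR/b_\ell$.

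\begin{lemma}\label{lem:chain}
Apply $G_{t,\ns}$ to a polynomial $p$ of degree at most $m$, and then the transfer matrices down to a box $t'\subset t$. Let $c'$ and $p'$ be the resulting direction and polynomial. Then
\begin{equation*}
 \big|e^{i\Phi_2(x,y_\ns)}p(\xi(x))-e^{i\langle c',x\rangle}p'(z_{t'}(x))\big|\le CR^{-m-1}\|p\|_R,\qquad x\in t'.
\end{equation*}
Moreover $\|p'\|_1\le C\|p\|_1$. The latter bound remains true if all the matrices are replaced by their entrywise moduli.
\end{lemma}

\begin{proof}
By \eqref{eq:subst}, a step \eqref{eq:step} increases $\|\cdot\|_1$ and $\|\cdot\|_R$ at most by the factor $\exp\|\psi\|_R$. There is one step per level, so the sum of all $\|\psi\|_R$ is at most $CR\sum_\ell b_\ell^{-1}\le C$. This bounds both norms along the chain. The operator norm induced by $\|\cdot\|_1$ depends only on the moduli of the entries, which proves the last claim.

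The only error of a step is its truncation. If $p$ is the current polynomial, $p\circ\Lambda$ has degree at most $m$. The truncation error is thus at most
\begin{equation*}
 \big\|(I-\pi_m)\big((e^{i\psi}-1)(p\circ\Lambda)\big)\big\|_1\le R^{-m-1}\big(e^{\|\psi\|_R}-1\big)\|p\|_R .
\end{equation*}
The factors $e^{\|\psi\|_R}-1$ have bounded sum. \qed
\end{proof}

For a box $t$ of level $\ell$, let $D_T(t)$ consist of the directions \eqref{eq:active} from all blocks and of the directions $\dir_\ell(c)$ with $c$ in the set of the parent. On level $0$, the matrix $L_{t,c}$ with entries $e^{i\langle c,x_j\rangle}z_t(x_j)^\alpha$ evaluates a representation at the targets in $t$. Exchanging the roles of $x$ and $y$ gives $c(s,\nt)$, $G_{s,\nt}$, $E_{s',c}$, $D_S(s)$ and $L_{s,c}$ for the sources. Lemma~\ref{lem:chain} holds for these as well.

\subsection{The Nearfield}\label{sec:near}
A unit cube may contain many points, so we treat the nearfield by a standard fast multipole scheme. We use the following result of \cite{callahan}. For $n$ points and $\theta\ge1$ there are a binary tree with these points as leaves and a list of $\cO(\theta^dn)$ pairs of nodes with two properties. Every ordered pair of distinct points belongs to exactly one listed pair. The two bounding boxes of a listed pair have diameters at most $\rho/\theta$, where $\rho$ is their distance. The construction takes $\cO(n\log n+\theta^dn)$ steps.

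For each nearfield pair of unit cubes we apply this with $\theta=b^3$ to the targets in the first cube together with the sources in the second. Each bounding box is parametrized affinely over $[-1,1]^d$, with coordinate $0$ along sides of length zero. Polynomials pass from a node to its children by substitution, which is exact and satisfies \eqref{eq:subst}. On a listed pair we use $\pi_m(a_me^{i\Phi_{m+2}})$, expanded at the midpoints.

The estimates \eqref{eq:taylor1} and \eqref{eq:taylor2} hold here with $\rho$ in place of $\lambda$ and $q=d\Gamma R/b^3$. Since $\rho\le2b^2$, we have $\rho q\le1$. Hence the nonconstant part of $\Phi_{m+2}$ has norm at most $2$, and $\|a_me^{i\Phi_{m+2}}\|_R\le C\rho^{-\sigma}$. The error on the pair is at most $CR^{-m-1}\rho^{-\sigma}$, and $\rho\le r\le3\rho$ there.

Each point takes part in $Cb^{2d}$ pairs of unit cubes. Thus the nearfield needs at most $Cb^{5d}N$ matrices, each with at most $(m+1)^{2d}$ entries.

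\subsection{Main Algorithm}
Algorithm~\ref{alg:main} combines these operations. Its first and third phases have the same form as in \cite{of}. In the second phase, a pair of needles costs as many operations as it has boxes, rather than pairs of boxes.

\begin{algorithm}[ht]
\caption{Directional multiplication $g=\tilde Av$ with needles}\label{alg:main}
\begin{algorithmic}[1]
\State Initialize $g$ and all $\tilde g_{t,c}$ by zero.
\For{all boxes $s$ of level $0$ and $c\in D_S(s)$}
 \State $\tilde v_{s,c}=L_{s,c}^\top\,v|_s$
\EndFor
\For{increasing $\ell\ge1$, all boxes $s$ of level $\ell$ and $c\in D_S(s)$}
 \State $\tilde v_{s,c}=\sum_{s'\text{ child of }s}E_{s',c}^\top\,\tilde v_{s',\dir_{\ell-1}(c)}$
\EndFor
\For{all blocks and all their pairs of needles $(\nt,\ns)$}
 \State $p=F_{\nt,\ns}\sum_{s\subset\ns}G_{s,\nt}^\top\,\tilde v_{s,c(s,\nt)}$
 \State $\tilde g_{t,c(t,\ns)}\mathrel{+}=G_{t,\ns}\,p$ for all boxes $t$ of $\nt$
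\EndFor
\For{decreasing $\ell\ge1$, all boxes $t$ of level $\ell$ and $c\in D_T(t)$}
 \State $\tilde g_{t',\dir_{\ell-1}(c)}\mathrel{+}=E_{t',c}\,\tilde g_{t,c}$ for all children $t'$ of $t$
\EndFor
\For{all boxes $t$ of level $0$ and $c\in D_T(t)$}
 \State $g|_t\mathrel{+}=L_{t,c}\,\tilde g_{t,c}$
\EndFor
\State Add the nearfield as described in Sect.~\ref{sec:near}.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}
We bound the error of Alg.~\ref{alg:main} in Thm.~\ref{thm:error} and count its operations in Thms.~\ref{thm:transfer} and~\ref{thm:coupling}. Theorem~\ref{thm:lattice} treats high accuracy on lattices, and Thm.~\ref{thm:lower} is the lower bound. In Thms.~\ref{thm:error}--\ref{thm:coupling} the kernel is degenerate and regular of order $m$, the points are arbitrary, and $R\ge2$. We keep the units and constants of Sect.~\ref{sec:boxes}.

\begin{theorem}\label{thm:error}
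For $x_j\ne y_k$ and $r=|x_j-y_k|$, the circuit of Alg.~\ref{alg:main} satisfies
\begin{equation}\label{eq:error}
 |\tilde A[j,k]-A[j,k]|\le CR^{-m-1}r^{-\sigma},\qquad \Aabs[j,k]\le Cr^{-\sigma}.
\end{equation}
For $x_j=y_k$ we have $\Aabs[j,k]=0$. If $\sigma=0$, the circuit is $C$-bounded.
\end{theorem}

\begin{proof}
Let $(x_j,y_k)$ lie in a block of level $\ell$. The input $v_k$ reaches only boxes containing $y_k$, and only boxes containing $x_j$ reach $g_j$. So all paths from $v_k$ to $g_j$ pass through the unique pair of needles $(\nt,\ns)$ containing $(x_j,y_k)$. This pair determines the directions along both chains of boxes. Hence
\begin{equation*}
 \tilde A[j,k]=\sum_{\alpha,\beta}F_{\nt,\ns}[\alpha,\beta]\,\tilde U_\alpha\tilde V_\beta,
\end{equation*}
where $\tilde U_\alpha$ and $\tilde V_\beta$ are the approximations from Lemma~\ref{lem:chain} to
\begin{equation*}
 U_\alpha:=e^{i\Phi_2(x_j,y_\ns)}\xi(x_j)^\alpha,\qquad V_\beta:=e^{i\Phi_2(x_\nt,y_k)}\eta(y_k)^\beta .
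\end{equation*}
All four numbers are bounded by $C$, and
$|U_\alpha V_\beta-\tilde U_\alpha\tilde V_\beta|\le CR^{|\alpha|+|\beta|-m-1}$.
The chains thus cause an error of at most $CR^{-m-1}\|F\|_R$. Lemma~\ref{lem:needle} and $r\le C\lambda_\ell$ give the first bound. The last claim of Lemma~\ref{lem:chain} gives $\Aabs[j,k]\le C\|F\|_1$, and hence the second.

In the nearfield the same argument applies with exact chains and the estimates of Sect.~\ref{sec:near}. Coinciding points are not joined by any path. Finally, the norm bounds above show that all entries of all matrices are bounded by $C$ if $\sigma=0$. \qed
\end{proof}

Note that \eqref{eq:error} reads the same in the original units.

\begin{theorem}\label{thm:transfer}
For every box $t$ of level $\ell$,
\begin{equation}\label{eq:dirs}
 \#D_T(t)+\#D_S(t)\le C\delta_\ell^{-d+1/2}\log(2/\delta_\ell).
\end{equation}
The number of pairs of a box of level $\ell$ and one of its directions is at most $CR^d\kappa^d2^{-\ell/6}$.
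\end{theorem}

\begin{proof}
By symmetry it suffices to treat $D_T(t)$. Let $x=m_t$, $\delta=\delta_\ell$ and
\begin{equation*}
 \Sigma:=\{\nabla_x\Phi(x,y):\ y\in[0,\kappa]^d,\ |x-y|\ge1\}.
\end{equation*}
We first show that every $c\in D_T(t)$ lies within $C\delta$ of $\Sigma$. The direction $c$ arises from a vector $\nabla_x\Phi_2(m_{t'},y_\ns)$, where $t'\supset t$ has some level $\ell'\ge\ell$, by rounding on the levels $\ell',\dots,\ell$. The roundings move it by at most $C\sum_{j\ge\ell}\delta_j\le C\delta$. By \eqref{K1} and \eqref{eq:relations},
\begin{equation*}
 |\nabla_x\Phi_2(m_{t'},y_\ns)-\nabla_x\Phi(x,y_\ns)|\le C\frac{W_{\ell'}^2}{\lambda_{\ell'}^2}+C\frac{w_{\ell'}}{\lambda_{\ell'}}\le C\delta ,
\end{equation*}
which proves the claim.

Next we cover $\Sigma$ by balls of radius $C\delta$. Cover a shell $\rho\le|x-y|\le2\rho$ in $[0,\kappa]^d$ by $C\delta^{-d/2}$ convex cells of diameter at most $\rho\sqrt\delta/2$. For $y$ and a fixed $y_0$ in one cell, \eqref{K1} gives
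\begin{equation*}
 |\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y_0)-H(x,y_0)(y-y_0)|\le C\delta .
\end{equation*}
The vectors $H(x,y_0)(y-y_0)$ have length at most $C\sqrt\delta$. They lie in a hyperplane because $H(x,y_0)$ is singular. So the image of a cell is covered by $C\delta^{-(d-1)/2}$ balls, and the image of the shell by $C\delta^{-d+1/2}$ balls.

The points with $|x-y|\ge\kappa\delta$ lie in $C\log(2/\delta)$ shells. A point with $1\le|x-y|<\kappa\delta$ can be moved towards $x$ until its distance is $1$. By the rescaled condition \eqref{K3}, this changes $\nabla_x\Phi$ by at most $\Gamma\delta$. One further shell therefore accounts for all these points. Each ball, enlarged by $C\delta$, contains at most $C$ points of $\delta\mathbb Z^d$. This proves \eqref{eq:dirs}.

There are $(\kappa/w_\ell)^d$ boxes, and $\delta^{1/2}\log(2/\delta)\le C2^{-\ell/3}$. The total number is thus at most $C\kappa^db_\ell^d2^{-\ell/3}\le CR^d\kappa^d2^{-\ell/6}$. \qed
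\end{proof}

\begin{theorem}\label{thm:coupling}
The number of needle and coupling matrices of level $\ell$ is at most $CR^{2d}\kappa^d2^{-\ell/6}$. The circuit of Alg.~\ref{alg:main} has size at most
\begin{equation}\label{eq:size}
 CR^{5d}(m+1)^{2d}(N+\kappa^d).
\end{equation}
\end{theorem}

\begin{proof}
Each side of a block has $(W_\ell/w_\ell)^d$ boxes and at most $C(W_\ell/w_\ell)^{d-1}$ needles. The block therefore has at most $C(W_\ell/w_\ell)^{2d-1}$ matrices. Multiplying by \eqref{eq:blocks} gives
\begin{equation*}
 C\kappa^d\Big(\frac{\lambda_\ell}{w_\ell^2}\Big)^d\frac{w_\ell}{W_\ell}\le C\kappa^db_\ell^{2d}2^{-\ell/3}\le CR^{2d}\kappa^d2^{-\ell/6}.
\end{equation*}
Each pair counted in Thm.~\ref{thm:transfer} needs at most $2^d$ transfer matrices. Applying any of these matrices and adding the result takes $\cO((m+1)^{2d})$ gates, and the sum over $\ell$ is geometric. By \eqref{eq:dirs}, the matrices $L_{t,c}$ and $L_{s,c}$ have at most $CR^d(m+1)^dN$ entries in total. Adding the nearfield gives \eqref{eq:size}. \qed
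\end{proof}

\begin{remark}
For fixed $m$ and $R$ the circuit can be built in $\cO(\kappa^d+N\log(2+n_{\max}))$ steps, where $n_{\max}$ is the largest number of points in a box of level $0$. Here elementary functions, rounding and derivatives of $\Phi$ and $a$ have unit cost. Needles are found by bucket sorting. The direction sets are generated from coarse to fine, and duplicates are removed with one reusable table of $\cO(\delta_\ell^{-d})$ entries per level. The logarithm comes only from the nearfield trees. For a bounded number of points per wavelength the setup is therefore linear, too.
\end{remark}

If the error has to decrease like a power of $N$, the degree $m$ in \eqref{eq:size} brings logarithms back. They matter only on the finest levels. On a lattice these levels can be replaced by local FFTs, a device used for boundary integrals in \cite{ying}. We require that the kernel is \emph{smooth along the diagonal}, meaning that in the original units
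\begin{equation}\tag{K4}\label{K4}
 |(\partial_x+\partial_y)^\beta\Phi|\le C_\beta\,r,\qquad |(\partial_x+\partial_y)^\beta a|\le C_\beta\,r^{-\sigma}\qquad\text{for all }\beta\ne0 .
\end{equation}
If $\Phi$ and $a$ are analytic near $Q\times Q$, this is achieved by moving the factor $\exp(i\kappa\Phi(x,x))$ into a diagonal matrix.

\begin{theorem}\label{thm:lattice}
Let the kernel be analytic and degenerate, and let it satisfy \eqref{K4}. Let $P_T=P_S=n^{-1}\{0,\dots,n-1\}^d$, where $n$ is a power of two, $N=n^d$ and $\kappa\le c_{\mathrm{geo}}n$. For fixed $\gamma>0$ and $c_{\mathrm{geo}}$ there is a circuit of size $\cO(N\log\log N)$ whose entrywise error is at most $N^{-\gamma}r^{-\sigma}$ off the diagonal and zero on it.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Writing $\kappa\Phi=n\cdot(\kappa\Phi/n)$, we may also assume $\kappa=n$, so that the rescaled points have integer coordinates. Take $R=2$ and $m=\lceil(\gamma+1)\log_2N\rceil$. Let $\ell_0$ be minimal with $2^{\ell_0/6}\ge(m+1)^{2d}$, and let $\Delta$ be the least power of two with $\Delta\ge\lambda_{\ell_0}$. Both $\Delta$ and $w:=w_{\ell_0}$ are bounded by a power of $\log N$.

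Call a pair of points \emph{close} if their dyadic cubes of side $\Delta$ coincide or touch. All other pairs lie in blocks of level at least $\ell_0$. A block with $W_\ell\le\Delta$ lies in one pair of such cubes. A block with $W_\ell>\Delta$ has $r\ge b^2\Delta$ and contains no close pair. So the pairs which are not close form a union of blocks. For these blocks we run Alg.~\ref{alg:main} on the levels $\ell\ge\ell_0$ only. By Thms.~\ref{thm:transfer} and~\ref{thm:coupling} this takes $\cO(N)$ gates.

It remains to evaluate $\sum_ce^{i\langle c,x\rangle}\tilde g_{t,c}(z_t(x))$ on each box $t$ of level $\ell_0$. Split $c=c^0+c^1$ with $c^0\in\frac{2\pi}{16w}\mathbb Z^d$ and $|c^1|_\infty\le\frac{\pi}{16w}$. Put $z=z_t(x)$ and $\zeta_j=\exp(i\pi z_j/16)$, so that $|\zeta_j-1|\le1/4$ on $t$. As a function of $\zeta$, the product $e^{i\langle c^1,x-m_t\rangle}z^\alpha$ with $|\alpha|\le m$ is holomorphic and bounded by $C4^m$ on the polydisc $|\zeta_j-1|\le1/2$. Its Taylor polynomial at $(1,\dots,1)$ of degree less than $J$ in each variable has error at most $C4^m2^{-J}$ on $t$. This is below $N^{-\gamma-1}$ for some $J=\cO(m)$.

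Up to this error, each function $e^{i\langle c,x\rangle}z^\alpha$ is a combination of $J^d$ characters of $(\mathbb Z/16w\mathbb Z)^d$. Converting $\tilde g_{t,c}$ to these characters takes $\cO(m^{2d})$ gates per box and direction, which is $\cO(N)$ in total. One FFT per box completes the evaluation with $\cO(N\log w)$ gates in total. The sources are treated by the transposed circuit. By the $\|\cdot\|_1$ bounds in Lemmas~\ref{lem:needle} and~\ref{lem:chain}, the conversion changes each entry by $\cO(N^{-\gamma-1}r^{-\sigma})$. The error from the proof of Thm.~\ref{thm:error} is of the same order.

Now consider the close pairs with targets in a cube $T$ of side $\Delta$. Cubes within $2\Delta$ of the boundary are summed directly, with $\cO(n^{d-1}\Delta^{d+1})=\cO(N)$ gates. For the other cubes write $y=x-u$ with $0<|u|_\infty<2\Delta$. The rescaled condition \eqref{K4} gives
\begin{equation*}
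 \big|\partial_x^\beta[f(x,x-u)]\big|\le C_\beta'(\Delta/n)^{|\beta|}|u|^{-\sigma}.
\end{equation*}
We expand in $x$ at $m_T$ for fixed $u$. The remainder of degree $k$ is $\cO((\Delta^2/n)^k|u|^{-\sigma})$, so a number of terms depending only on $\gamma$ and $d$ gives the error $\cO(N^{-\gamma-1}|u|^{-\sigma})$. Each term is a monomial in $x$ times a function of $u$, which we set to zero at $u=0$. It is applied by an FFT convolution of size $\cO(\Delta^d)$. All close pairs together take $\cO(N\log\Delta)$ gates. \qed
\end{proof}

Since $\gamma$ is arbitrary, Thm.~\ref{thm:lattice} also gives polynomially small errors in the spectral norm. We do not claim that its circuit is stable.

For the lower bound we return to the original units. We say that the points \emph{resolve the wavelength} if, for a fixed $c_{\mathrm{res}}$, every cube in $Q$ of side $c_{\mathrm{res}}/\kappa$ contains a point of each set. The proof for bounded circuits uses Morgenstern's determinant argument \cite{morgenstern} in a spectral form, cf.~\cite{chazelle}. The proof for stable circuits counts paths. Bounds for networks without cancellation are found in \cite{papadimitriou,jukna}.

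\begin{theorem}\label{thm:lower}
Let $\Phi$ and $a$ be independent of $\kappa$, and let $x_*\ne y_*$ be interior points of $Q$. Assume that $\Phi$ is $C^2$ and $a$ is continuous near $(x_*,y_*)$, and that $a\ne0$ and $\det H\ne0$ there. Let the points resolve the wavelength, and fix $K$. Then every $K$-stable or $K$-bounded circuit with $|\tilde A-A|\le|A|/2$ has size $\Omega(\kappa^d\log\kappa)$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
In this proof $c$ and $C$ denote positive constants which may depend on the kernel, on $K$ and on $c_{\mathrm{res}}$. Let $a_*=a(x_*,y_*)$. Choose disjoint cubes $X$ and $Y$ of equal size around $x_*$ and $y_*$, so small that on $X\times Y$ we have $|a-a_*|\le|a_*|/10$ and
\begin{equation}\label{eq:inj}
\begin{split}
 |\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y')|&\ge c|y-y'|,\\
 |\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y)|&\ge c|x-x'|.
\end{split}
\end{equation}
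Select $n\ge c\kappa^d$ targets in $X$ and $n$ sources in $Y$ with mutual distances at least $c/\kappa$. We restrict all matrices to these points and ignore the other inputs and outputs.

We first construct a comparison matrix $B$. Divide $X$ and $Y$ into cubes $t$ and $s$ of side $h\approx c\kappa^{-1/2}$. On $t\times s$, let $B[j,k]$ be $\exp(i\kappa\Phi(x_j,y_k))$ with $\Phi$ replaced by its linear Taylor polynomial at $(m_t,m_s)$. If $c$ is small, this changes each entry by at most $1/10$. Hence $|\tilde A-a_*B|\le\frac34|a_*|$. Since $|B|=1$, the Frobenius inner product satisfies
\begin{equation}\label{eq:corr}
 |\langle\tilde A,B\rangle|\ge|a_*|\,n^2/4 .
\end{equation}

Next we bound the spectral norm of $B$ by a large sieve argument, cf.~\cite{bombieri}. Fix a Schwartz function $\chi$ with compactly supported Fourier transform such that $|\chi|\ge1$ on a ball containing all values of $\nabla_x\Phi$ on $X\times Y$. For a vector $u$ put
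\begin{equation*}
 u_t(\omega):=\sum_{x_j\in t}u_je^{i\langle\omega,x_j-m_t\rangle},\qquad U_t(\omega):=\chi(\omega/\kappa)\,u_t(\omega).
\end{equation*}
The Fourier transform of $U_t$ is a sum of bumps of width $C/\kappa$ with bounded overlap, and it is supported in a ball of radius $Ch$. Thus $\|U_t\|_{L^2}^2\le C\kappa^d\sum_{x_j\in t}|u_j|^2$. For fixed $t$, the frequencies $\omega_{ts}:=\kappa\nabla_x\Phi(m_t,m_s)$ have mutual distances at least $c/h$ by \eqref{eq:inj}. The Plancherel--P\'olya sampling inequality gives
\begin{equation*}
 \sum_s|u_t(\omega_{ts})|^2\le Ch^d\|U_t\|_{L^2}^2\le C\kappa^{d/2}\sum_{x_j\in t}|u_j|^2 .
\end{equation*}
The same holds for the sums $v_s$ of a source vector at $\omega'_{ts}:=\kappa\nabla_y\Phi(m_t,m_s)$. Since $|u^\top Bv|\le\sum_{t,s}|u_t(\omega_{ts})|\,|v_s(\omega_{ts}')|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Bnorm}
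 \|B\|_2\le C\kappa^{d/2}\le C\sqrt n .
\end{equation}

Let the circuit be $K$-bounded. By \eqref{eq:corr} and \eqref{eq:Bnorm}, the singular values of $\tilde A$ sum to at least $c_1n^{3/2}$ for some $c_1>0$. Their squares sum to at most $Cn^2$. Hence $k\ge cn$ of them exceed $c_1\sqrt n/2$. By the Cauchy--Binet formula, one of the at most $4^n$ minors of order $k$ has modulus at least $2^{-n}(c_1\sqrt n/2)^k$. Now consider the matrix whose rows are the linear forms computed so far. Initially its minors are at most $1$ in modulus. By multilinearity, each gate increases their maximum at most by the factor $2K$. So there are $\Omega(n\log n)$ gates.

Let the circuit be $K$-stable instead. The \emph{mass} of a path from an input to an output is the modulus of the product of its coefficients. The paths between a given input and output have total mass at most $C$. Let $\mu(\nu)$ be the total mass of the paths through a gate $\nu$. These paths contribute a matrix $Z$ of rank at most one to $\tilde A$. The moduli of its entries are at most $C$ and sum to at most $\mu(\nu)$. Therefore
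\begin{equation*}
 |\langle Z,B\rangle|\le\|B\|_2\|Z\|_F\le C\sqrt{n\,\mu(\nu)} .
\end{equation*}
As long as some gate has $\mu(\nu)>Mn$ in the current circuit, we delete it together with its paths. A deletion removes the mass $\mu(\nu)$ and changes $\langle\tilde A,B\rangle$ by at most $C\mu(\nu)/\sqrt M$. The total change is thus at most $Cn^2/\sqrt M$, which is below $|a_*|n^2/8$ for a large constant $M$. By \eqref{eq:corr}, the remaining paths have mass at least $|a_*|n^2/8$.

An output is joined to at most $\sqrt n$ inputs by paths with at most $\frac12\log_2n$ gates. All such paths together have mass at most $Cn^{3/2}$. For large $n$ the longer remaining paths therefore have mass at least $cn^2$, and $\sum_\nu\mu(\nu)\ge cn^2\log n$. Each term is at most $Mn$, so there are $\Omega(n\log n)$ gates. \qed
\end{proof}

\begin{remark}
The order of this bound is attained at fixed accuracy if $\Phi\in C^2(Q\times Q)$, $a$ is continuous and nonvanishing on $Q\times Q$, and the point sets are disjoint. Use the matrix $B$ on all of $Q\times Q$ with $h\approx\epsilon\kappa^{-1/2}$ for a small $\epsilon$, and freeze $a$ on each pair of cubes. Round the points to a grid of width $\epsilon/\kappa$ and the frequencies to a dual grid of width about $\epsilon/h$. Then the sums $v_s$ and the transposed sums for the targets take one FFT per cube. This gives a stable and bounded circuit of size $\cO(N+\kappa^d\log\kappa)$.
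\end{remark}

Combining the upper and lower bounds gives the dichotomy.

\begin{theorem}\label{thm:main}
Let the kernel be regular of order $0$, with $\Phi$ and $a$ independent of $\kappa$ and $\inf r^\sigma|a|>0$. Let $0<\varepsilon\le1/2$, and consider circuits with $|\tilde A-A|\le\varepsilon|A|$.
\begin{enumerate}
\item If the kernel is degenerate, then for all $\kappa\ge1$ and all point sets there is such a circuit of size $\cO(\varepsilon^{-5d}(N+\kappa^d))$. If the kernel is also analytic, size $\cO(\log^{2d}(1/\varepsilon)\,(N+\kappa^d))$ suffices. The circuit is $K$-stable, and also $K$-bounded if $\sigma=0$. The implied constants and $K$ depend only on the kernel.
\item If the kernel is not degenerate and the points resolve the wavelength, then for every fixed $K$ each such circuit which is $K$-stable or $K$-bounded has size $\Omega(\kappa^d\log\kappa)$.
\end{enumerate}
In particular, on $N=\Theta(\kappa^d)$ points resolving the wavelength, stable multiplication at fixed accuracy has linear complexity if and only if $\det H\equiv0$.
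\end{theorem}

\begin{proof}
For the first part apply Thms.~\ref{thm:error} and~\ref{thm:coupling} with $m=0$ and $R=\cO(1/\varepsilon)$, or with $R=2$ and $m=\cO(\log(1/\varepsilon))$. For the second part, continuity gives interior points $x_*\ne y_*$ with $\det H(x_*,y_*)\ne0$, and Thm.~\ref{thm:lower} applies. \qed
\end{proof}

\section{Examples}\label{sec:examples}
\paragraph{Inhomogeneous media.}
Let $\tau$ be the distance of a smooth Riemannian metric $\mathsf g$, for instance the travel time of a variable and possibly anisotropic wave speed. Assume that $Q$ contains no pair of cut points, so that $\tau^2$ is smooth near $Q\times Q$. Consider
\begin{equation*}
 f(x,y)=\frac{\tilde a(x,y)}{\tau(x,y)}\exp(i\kappa\tau(x,y))
\end{equation*}
with a smooth, nonvanishing $\tilde a$. For $d=3$ this is the form of the geometrical optics Green's function.

We have $\tau^2=(x-y)^\top\mathsf g(x)(x-y)+\cO(r^3)$. The chain rule gives \eqref{K1}, \eqref{K2} and \eqref{K4} for each fixed $m$, with $\sigma=1$. Differentiating the eikonal equation $(\nabla_x\tau)^\top\mathsf g(x)^{-1}\nabla_x\tau=1$ with respect to $y$ yields
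\begin{equation*}
 H^\top\mathsf g(x)^{-1}\nabla_x\tau=0 .
\end{equation*}
So the kernel is degenerate. Since $\tau\,\mathsf g^{-1}\nabla_x\tau=x-y+\cO(r^2)$ and $H=\cO(1/r)$, the same identity and its symmetric counterpart give \eqref{K3}. Hence $\cO(N+\kappa^d)$ operations suffice at fixed accuracy.

If $\mathsf g$ and $\tilde a$ are analytic, then $\tau$ extends holomorphically to a polydisc of radius proportional to $r$ around $(x,y)$, and $|\tau|$ is comparable to $r$ there. By Cauchy's estimates the kernel is analytic, and Thm.~\ref{thm:lattice} applies. In particular, the lattice matrices in the experiments of \cite{of} can be applied to any polynomial accuracy with $\cO(N\log\log N)$ operations. Kernels with caustics are not covered by Def.~\ref{def:kernel}.

\paragraph{Radial phases.}
Let $\Phi=\varphi(r)$ with $\varphi\in C^3[0,\sqrt d]$. Then \eqref{K1} holds for $m=0$, \eqref{K3} holds, and $|\det H|=|\varphi''|\,|\varphi'/r|^{d-1}$. This vanishes identically only if $(\varphi')^d$ is constant. Among these phases, stable linear complexity therefore holds exactly for the Helmholtz phases, those with affine $\varphi$.

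\paragraph{Surfaces.}
Consider the Helmholtz kernel on $N=\Theta(\kappa^2)$ points which resolve the wavelength on a bounded $C^2$ surface in $\mathbb R^3$. If the surface lies in a plane, the first example applies with $d=2$, and the complexity is $\cO(N)$.

Otherwise take a point $x$ of the surface and a point $y$ of the surface outside the tangent plane at $x$. Then $y$ lies outside the tangent planes at all $x'$ near $x$. If all these $x'$ lay in the tangent plane at $y$, that plane would also be the tangent plane at $x$, which is impossible as it contains $y$. So some chord is tangent to the surface at neither end. Let $\Pi$ be the orthogonal projection along this chord, and let $J_x$ and $J_y$ be the Jacobians of local parametrizations at its ends. In these parameters
\begin{equation*}
 H=-r^{-1}(\Pi J_x)^\top(\Pi J_y),
\end{equation*}
which is invertible. By Thm.~\ref{thm:lower}, the order $N\log N$ known for surfaces \cite{engquist,boerm} cannot be improved by stable or bounded circuits on any non-planar surface.

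\end{document}
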